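# SpillPack: Optimal Page Layouts and a √3 Threshold for SSD-Resident Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An SSD read returns a page of $B$ vectors, so fetching $k$ neighbors may cost as few as $k/B$ reads or as many as $k$. Vector indexes reorder and replicate their data to approach the first figure. We determine when this is possible in Euclidean space of arbitrary dimension. If the SSD holds $\sigma$ times the data, for non-integer $\sigma>1$, the critical approximation factor is exactly $\sqrt{3+2/\lfloor\sigma\rfloor}$. Above it, a layout that we call SpillPack answers every query on every dataset with $O(k/B+B)$ reads. Below it, some datasets force $\Omega(k)$ reads, however large the pages are. The limiting value $\sqrt3$ also holds for arbitrary encodings: below it, for fixed $k$, an adaptive index of near-linear size cannot save even one of the $k$ reads unless DRAM holds a constant fraction of the data. Finally, near-exact search needs $\Omega(k)$ reads on random data even with polynomial space.

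## 1 Introduction

Large embedding collections are commonly kept on flash storage, with short codes in DRAM deciding which vectors to fetch. Once the device is saturated, throughput is inversely proportional to the number of pages read per query. This number depends on how many vectors survive pruning and on how many of the survivors share a page.

Much work addresses both quantities. DiskANN [2] steers a graph traversal with in-memory codes, and Starling [3] reorders the graph so that related vectors are stored together. SPANN [4] and SOAR [5] assign a vector to several inverted lists. RaBitQ-SSD, due to Xu et al. [1], prunes individual vectors using a code prefix and merges the reads of survivors on the same page. Its advantage grows with $k$, which its authors connect to co-location within lists. Even so, on YFCC-100M with $k=1000$ and recall $0.90$, it reads 957 pages per query although a page holds three records.

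This raises the question of how much any layout can gain from pages, even with perfect pruning. Goswami, Jacob and Pagh [6] showed that exact search in Hamming space needs $\Omega(k)$ reads. They obtained $\lceil k/B\rceil$ reads at approximation factor 3 in any metric, but with space $O(kN)$. In Hamming space they reached every factor above 1 with polynomial space.

Two gaps remain. First, an SSD has room for only a few copies of the data, and these results do not determine what a few copies can achieve in Euclidean space. Second, the lower bounds treat vectors as indivisible, whereas indexes such as [1] split each vector between DRAM and SSD.

We address both gaps, with the following contributions.

- We construct SpillPack (§3), which uses little more than $R$ copies and needs $O(k/B+B)$ reads at every approximation factor $c>\sqrt{3+2/R}$. The bound is independent of the dimension and is optimal for $k\ge B^2$.
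- We prove that the factor is exact (§4.1). Below it, any fixed storage factor smaller than $R+1$ forces $\Omega(k)$ reads.
- We remove the indivisibility assumption for $c<\sqrt3$ (§4.2), obtaining a trade-off between DRAM size and reads that is tight on the hard instance.
- We extend the polynomial-space lower bound to constant approximation factors, logarithmic dimension and random data (§4.3).

| Storage factor $\sigma$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $\to\infty$ |
|---|---|---|---|---|
| Critical factor | $\sqrt5$ | $2$ | $\sqrt{11/3}$ | $\sqrt3$ |

## 2 Preliminaries

### 2.1 kNN Search and Page Layouts

Let $X\subset\mathbb R^D$ consist of $N$ distinct vectors. For a query $q$, let $r_k(q)$ be the distance to its $k$-th nearest vector. Given $c\ge1$, a vector is *valid* if it lies within $c\,r_k(q)$ of $q$. The task is to fetch $k$ distinct valid vectors. Their records must be retrieved, as for re-ranking or for returning a payload. Naming them is not enough.

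A *layout* is a list of pages that together cover $X$, each holding at most $B$ vectors. It has *storage factor* $\sigma$ if it has $\sigma N/B$ pages. The cost of a query is the least number of pages that contain $k$ valid vectors. This is the indexability model [7] used in [6]. We explain how to find the pages in §3.3 and allow coded pages in §4.2.

### 2.2 Centroids and Mean Squared Distances

For a finite set $G$, write $\mu_G$ for its centroid and $v_G$ for the mean of $\|x-\mu_G\|^2$ over $G$. The mean squared distance from a point $y$ to $G$ is

$$\psi_G(y):=\frac1{|G|}\sum_{x\in G}\|y-x\|^2=\|y-\mu_G\|^2+v_G. \tag{1}$$

If $G$ lies in the closed ball $\mathrm{Ball}(q,r)$, then $v_G\le\psi_G(q)\le r^2$.

### 2.3 A Naive Layout

Repeatedly take a smallest ball containing $B$ unplaced vectors, and make those vectors a page. Fewer than $B$ vectors of $\mathrm{Ball}(q,r)$ end up outside the pages of radius at most $r$. Any such page that meets the ball lies in $\mathrm{Ball}(q,3r)$. One copy therefore gives $c=3$ with $O(k/B+B)$ reads. Two problems account for the factor 3.

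**Problem 1: outlying vectors.** A vector can be at distance $2r$ from the bulk of its page.

**Problem 2: pages on the wrong side.** Seen from a vector, its page can lie directly opposite the query. Extra copies help only if their directions are chosen together.

## 3 SpillPack

### 3.1 The Layout Design

Fix an integer $R\ge1$, a slack $\delta\in(0,1]$ and a factor $c>\sqrt{3+2/R}$. Choose $\epsilon\in(0,1]$ so that $(1+\epsilon)^2\gamma\le c^2$, where

$$\gamma:=3+\frac2R+4\epsilon .$$

Set $T:=4R/\epsilon$ and $n:=\lceil4TB/(\epsilon\delta)\rceil$. We assume $B\ge\epsilon^{-2}$, since otherwise $k$ reads are already $O(k/B)$. All balls below come from a family $\mathcal B$, which is the family of all balls except in §3.3.

**Groups.** To *trim* $n$ vectors lying in a ball of radius $r$, repeatedly delete a vector whose squared distance from the current centroid exceeds $(1+\epsilon)r^2$. What remains is a *group*. A group never changes after its creation, and groups created at different steps count as different. Trimming resolves Problem 1.

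**Slots.** Each vector $x$ has $R$ slots, which hold groups $G_1,\dots,G_R$ containing $x$, possibly with repetition. With $m_j:=\mu_{G_j}-x$, its potential is

$$\Phi(x):=\Big\|\sum_jm_j\Big\|^2+\sum_j\|m_j\|^2+(R+1)\sum_j\psi_{G_j}(x). \tag{2}$$

The last two terms favor tight groups. The first favors groups that surround $x$, which resolves Problem 2.

**Phase 1.** While some ball contains $n$ vectors with empty slots, take such a ball of least radius $r$ and trim $n$ of those vectors to a group $G$. Each $x\in G$ fills all its slots with $G$ and records $\varrho(x):=r$. Vectors that are never grouped have $\varrho(x):=\infty$.

**Phase 2.** A group $G$ is *close* to $\mathrm{Ball}(q,r)$ if $\psi_G(q)\le\gamma r^2$. A vector $x$ in the ball is *unserved* if $\varrho(x)\le r$ and none of its slots holds a close group. While some ball has $n$ unserved vectors, trim $n$ of them to a new group $G$. Each $x\in G$ overwrites one slot with $G$, choosing the slot that minimizes the new value of $\Phi(x)$.

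**Storage.** The *residents* of a group are the vectors that hold it in a slot at the end. Each group stores its residents on pages of its own. It also stores one *core page*, a set $K\subseteq G$ of $B$ vectors such that

$$\psi_K(y)\le(1+\epsilon)\,\psi_G(y)\quad\text{for all }y. \tag{3}$$

The core preserves the geometry of the group after its members have left. Ungrouped vectors are stored once.

### 3.2 The Page-Read Guarantee

**Theorem 1 (Layout).** *Let $R\ge1$ be an integer, $\delta\in(0,1]$ and $c>\sqrt{3+2/R}$. There is a constant $C=C(R,\delta,c)$ such that, for every $X$ and $B$, some layout of storage factor at most $R+\delta+B/N$ has the following properties for every $q$ and every $k\le N$:*

1. *some $C\lceil k/B\rceil$ pages contain at least $k-CB$ valid vectors;*
2. *some $C(k/B+B)$ pages contain $k$ valid vectors.*

The proof is in Appendix A. Its main step shows that every overwrite lowers $\Phi(x)$ by a fixed fraction of its initial value. Each vector therefore belongs to a bounded number of groups.

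When $k$ is known at build time, the additive term can be traded for a small fraction $\eta$ of the results. Apply part 1 with blocks of size $\min\{B,\lfloor\eta k/C\rfloor\}$, stored consecutively. Then $(1-\eta)k$ valid vectors cost $O(\lceil k/B\rceil)$ reads. If this block size is zero, $k$ is bounded and the claim is trivial.

### 3.3 Searching

The pages can be selected entirely in memory.

**Corollary 2.** *Fix $R,\delta,c$ as above, and let $\Delta$ be the ratio of the largest to the smallest distance in $X$. An index with the storage factor of Theorem 1 can be built with $\mathrm{poly}(N,D,\log\Delta)$ arithmetic operations. Apart from a random projection, it keeps $O(\log N)$ numbers per vector in DRAM. With probability at least $1-1/N$, it answers any fixed query by a single batch of $O(k/B+B)$ reads.*

## 4 Lower Bounds

All proofs for this section are in Appendix B.

### 4.1 The Factor Is Exact

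**Theorem 3 (Matching bound).** *Let $R\ge1$, $k\ge2$ and $B\ge2$ be integers, and let $c<\sqrt{3+2/R}$. There are arbitrarily large Euclidean datasets on which every layout of storage factor $\sigma$ needs at least*

$$\Big(1-\frac{\sigma}{R+1}\Big)k$$

*reads for some query.*

Taking $R=\lfloor\sigma\rfloor$ in Theorems 1 and 3 gives the table in §1. The datasets of Theorem 3 are very large compared with $k$. The limiting factor $\sqrt3$ is already visible at polynomial size.

**Proposition 4.** *Let $c<\sqrt3$ and $k\ge2$. For every integer $L\ge1$, there are $N=k^L$ binary vectors on which every layout needs at least $kB^{-\sigma/L}$ reads for some query.*

**Corollary 5.** *In $\ell_p$ with $1\le p\le2$, linear space and $O(k/B+B)$ reads are attainable for every $c>3^{1/p}$ and for no $c<3^{1/p}$. In Hamming space the threshold is 3.*

### 4.2 Split Codes and Arbitrary Encodings

Give each vector a record of $w$ bits. The record can be regarded as part of the vector by placing it in extra coordinates of negligible magnitude.

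A *coded index* consists of $mN$ bits of DRAM and $\sigma N/B$ pages of $Bw$ bits. Both are arbitrary functions of all the records and of public randomness. A query sees the DRAM for free and reads at most $t$ pages adaptively. It succeeds if it outputs $k$ valid vectors with their records.

**Theorem 6 (Coded indexes).** *Fix integers $k\ge2$ and $0\le t<k$, a factor $c<\sqrt3$, and $p\in(0,1]$. There are arbitrarily large sets of $N$ binary vectors with the following property. If $w/\log N\to\infty$, $\sigma\ge1$ and $\sigma B\le N^{1/(2k^2)}$, then every coded index that succeeds with probability at least $p$ on each input and query has*

$$m\ \ge\ \big(p\,(1-t/k)-o(1)\big)\,w .$$

Thus an index with $m=o(w)$ needs all $k$ reads, even if it may fail on most queries. For $p=1$, the bound is attained on these datasets by caching whole records.

### 4.3 Random Data and Polynomial Space

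**Theorem 7 (Random data).** *There is an absolute constant $a>0$ such that the following holds for every fixed $s\ge1$. Let $X$ consist of $N$ random vectors in $\{\pm1\}^D$, for a suitable $D=O(s\log N)$. Let $c\le1+a/\sqrt s$, $k\le\sqrt N$ and $B\le N^a$. With probability $1-o(1)$, every layout of at most $N^s$ pages needs $ak/s$ reads for all but an $o(1)$ fraction of the queries in $\{\pm1\}^D$.*

For large $B$, achieving $O(k/B)$ reads at a factor $c$ near 1 therefore takes space $N^{\Omega(1/(c-1)^2)}$.

## 5 Related Work

**Layouts for vector search.** The closest earlier work is [6]. Besides the results quoted in §1, it proves that factor 3 is the threshold in $\ell_\infty$. Its lower bounds assume indivisibility and use a dimension that grows at least linearly with $k$. Choosing replicas by direction is established practice: SPANN [4] avoids assigning a vector to similar lists, and SOAR [5] seeks orthogonal residuals. The potential (2) belongs to this family of rules. What is new is a rule with an exactly optimal worst-case approximation factor.

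**Techniques.** Smallest-ball-first grouping is familiar from clustering with size constraints and from proportionally fair clustering [8, 9]. Core pages use Maurey's sampling argument. The constant 3 is suggested by Ball's Markov type inequality [10], applied to the walk from a query to a neighbor, to another query, and to a page-mate.

The instance for Theorem 3 adapts the crystal lattice realizations of Kotani and Sunada [11]. Grid workloads are classical in indexability [7]. Theorem 6 builds on the sampling arguments of Katz and Trevisan [13] and of Panigrahy, Talwar and Wieder [14]. It adds an iteration that charges a separate page to almost every uncached result.

## 6 Conclusion

With $\sigma$ times the storage, pages reduce the worst-case cost of Euclidean $k$NN by the full factor $B$ above approximation factor $\sqrt{3+2/\lfloor\sigma\rfloor}$, for $k\ge B^2$. Below that factor they save at most a constant factor.

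Several questions remain open. We have not removed the additive $B$ from Theorem 1 or settled integer $\sigma$. For coded indexes, our bound covers fixed $k$ and the limit $\sqrt3$, but not the individual steps. The constants and construction time of SpillPack have not been optimized for practical use.

## References

[1] Y. Xu, J. Gao, M. Norris, A. Zhakubayev, P. Singh, J. Qi, M. Douze, C. Long. RaBitQ-SSD: Split codes and pipelined I/O for SSD-resident vector search. arXiv:2610.02652, 2026.

[2] S. J. Subramanya et al. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. NeurIPS 2019.

[3] M. Wang et al. Starling: An I/O-efficient disk-resident graph index framework for high-dimensional vector similarity search on data segment. SIGMOD 2024.

[4] Q. Chen et al. SPANN: Highly-efficient billion-scale approximate nearest neighbor search. NeurIPS 2021.

[5] P. Sun, D. Simcha, D. Dopson, R. Guo, S. Kumar. SOAR: Improved indexing for approximate nearest neighbor search. NeurIPS 2023.

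[6] M. Goswami, R. Jacob, R. Pagh. On the I/O complexity of the k-nearest neighbors problem. PODS 2020. arXiv:2002.04870.

[7] J. Hellerstein, E. Koutsoupias, D. Miranker, C. Papadimitriou, V. Samoladas. On a model of indexability and its bounds for range queries. J. ACM, 2002.

[8] G. Aggarwal et al. Achieving anonymity via clustering. PODS 2006.

[9] X. Chen, B. Fain, L. Lyu, K. Munagala. Proportionally fair clustering. ICML 2019.

[10] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. GAFA, 1992.

[11] M. Kotani, T. Sunada. Standard realizations of crystal lattices via harmonic maps. Trans. AMS, 2001.

[12] Z. Füredi, F. Lazebnik, Á. Seress, V. Ustimenko, A. Woldar. Graphs of prescribed girth and bi-degree. J. Combin. Theory B, 1995.

[13] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.

[14] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

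[15] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

[16] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

## A Analysis of SpillPack

### A.1 Trimming and Core Pages

**Lemma A.1.** *Every group has at least $\epsilon n/2\ge2TB/\delta$ vectors and contains a core page satisfying (3).*

*Proof.* The quantity $\min_y\sum_x\|x-y\|^2$, summed over the current set, starts at most $nr^2$. Evaluating it at the old centroid shows that each deletion lowers it by more than $(1+\epsilon)r^2$. So at most $n/(1+\epsilon)$ vectors are deleted, and at least $\epsilon n/2$ remain.

For the core, translate so that $\mu_G=0$. Every $K\subseteq G$ satisfies

$$\psi_K(y)=\|y\|^2-2\langle y,\mu_K\rangle+\psi_K(0)\le(1+\epsilon)\|y\|^2+\frac{\|\mu_K\|^2}{\epsilon}+\psi_K(0).$$

For a uniformly random $B$-subset, $\mathbb E\,\psi_K(0)=v_G$ and $\mathbb E\|\mu_K\|^2\le v_G/B\le\epsilon^2v_G$. Hence for some $K$ the last two terms total at most $(1+\epsilon)v_G$, which gives (3). ∎

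### A.2 The Exchange Inequality

**Lemma A.2.** *Let the slots of $x$ hold $G_1,\dots,G_R$, and let $G$ be any group. Let $\Gamma$ be the average change in $\Phi(x)$ when a uniformly chosen slot is overwritten by $G$. Then, for every point $q$,*

$$\frac{\Gamma}{R+1}\le\Big(1+\frac1R\Big)\big(\|q-x\|^2+\|\mu_G-x\|^2\big)+\psi_G(q)-\frac1R\sum_j\psi_{G_j}(q).$$

*Proof.* Put $u:=q-x$, $m:=\mu_G-x$, $\bar m:=\frac1R\sum_jm_j$ and $\bar\psi:=\frac1R\sum_j\psi_{G_j}(q)$. Overwriting slot $j$ changes the first two terms of (2) by

$$2\|m\|^2-2\langle m_j,m\rangle+2R\langle\bar m,m-m_j\rangle .$$

The average of this over $j$ is $2\|m\|^2+2(R-1)\langle\bar m,m\rangle-2R\|\bar m\|^2$.

By (1), we have $\psi_G(x)=\|m\|^2+v_G$ and $\psi_{G_j}(x)=\psi_{G_j}(q)-\|u\|^2+2\langle u,m_j\rangle$. With $z:=(R+1)u-(R-1)m$, it follows that

$$\Gamma=2\|m\|^2+(R+1)\big(\|m\|^2+\|u\|^2+v_G-\bar\psi\big)-2\langle\bar m,z\rangle-2R\|\bar m\|^2 .$$

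Completing the square bounds the last two terms together by $\|z\|^2/(2R)$. Moreover,

$$\|z\|^2=2(R+1)\|u\|^2-2(R-1)\|m\|^2+(R^2-1)\|u-m\|^2 .$$

Collecting terms gives

$$\frac{\Gamma}{R+1}\le\Big(1+\frac1R\Big)\big(\|u\|^2+\|m\|^2\big)+\frac{R-1}{2R}\|u-m\|^2+v_G-\bar\psi .$$

The lemma follows because $(R-1)/(2R)\le1$ and $\|u-m\|^2+v_G=\psi_G(q)$. ∎

**Lemma A.3.** *Every vector belongs to at most $T$ groups. In particular, the construction terminates.*

*Proof.* When $x$ is grouped in Phase 1, each slot has $\|m_j\|^2\le2\varrho(x)^2$ and $\psi_{G_j}(x)\le3\varrho(x)^2$. So initially $\Phi(x)\le5R(R+1)\varrho(x)^2$. Also $\varrho(x)>0$, since the vectors are distinct.

Suppose $x$ joins $G$ in Phase 2 because of $\mathrm{Ball}(q,r)$. Then $\|q-x\|^2\le r^2$, $\|\mu_G-x\|^2\le(1+\epsilon)r^2$ and $\psi_G(q)\le r^2$. Since $x$ is unserved, every $\psi_{G_j}(q)$ exceeds $\gamma r^2$, and $r\ge\varrho(x)$. Lemma A.2 gives

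$$\frac{\Gamma}{R+1}\le\Big[\Big(1+\frac1R\Big)(2+\epsilon)+1-\gamma\Big]r^2\le-2\epsilon\,\varrho(x)^2 .$$

The best slot does at least as well as the average. The potential is nonnegative and changes only when $x$ overwrites a slot. So $x$ joins at most $5R/(2\epsilon)$ groups in Phase 2, and at most $T$ in all. ∎

### A.3 Proof of Theorem 1

**Space.** By Lemmas A.1 and A.3, there are at most $TN/(2TB/\delta)=\delta N/(2B)$ groups. Residents and ungrouped vectors occupy at most $RN$ places. Each group adds one core page and at most one partly filled page, and the ungrouped vectors add at most one partly filled page. The total is at most $(R+\delta)N/B+1$ pages.

**Reads.** Let $\mathrm{Ball}(q,r)\in\mathcal B$ contain at least $k$ vectors. We find the required number of vectors within $cr$ of $q$. The theorem is the case $r=r_k(q)$.

The core $K$ of a close group has $\psi_K(q)\le(1+\epsilon)\gamma r^2\le c^2r^2/(1+\epsilon)$. By Markov's inequality, at least $\epsilon B/2$ of its vectors lie within $cr$ of $q$. Put $J:=\lceil2Tk/(\epsilon B)\rceil$.

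If there are at least $J$ close groups, read $J$ of their cores. Each vector occurs in at most $T$ cores, so this yields at least $J\epsilon B/(2T)\ge k$ distinct vectors within $cr$.

Otherwise, read the residents of all close groups. This takes at most $J\lceil n/B\rceil=O(\lceil k/B\rceil)$ pages. A vector of the ball is missed only if it is unserved or has $\varrho(x)>r$.

- Fewer than $n$ vectors are unserved, because Phase 2 has ended.
- Fewer than $n$ have $\varrho(x)>r$. Otherwise Phase 1 could not end before grouping one of them, and the first step to do so would use a radius at most $r$.

Thus fewer than $2n=O(B)$ vectors of the ball are missed, which proves part 1. Reading them individually proves part 2. ∎

### A.4 Proof of Corollary 2

Choose $c'$ strictly between $\sqrt{3+2/R}$ and $c$, and a small constant $\xi>0$. Project to $d=O(\xi^{-2}\log N)$ dimensions. With probability at least $1-1/N$, all distances among $X$ and a fixed query are preserved up to a factor $1\pm\xi$ [15]. We work in the projected space, where the extreme distances in $X$ are $d_{\min}$ and $d_{\max}$.

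Let the radii in $\mathcal B$ be the powers of $1+\xi$ in $[d_{\min}/2,\,4d_{\max}/\xi]$. For radius $r$, the centers are the points of a grid of mesh $\xi r/\sqrt d$ within $r$ of some vector. There are $N\cdot O(1/\xi)^d$ centers per radius, so $\mathcal B$ has polynomial size.

Run SpillPack with factor $c'$, scanning $\mathcal B$ at each of its $O(N)$ steps. Find the cores by conditional expectations in Lemma A.1. Keep the projected vectors, the group statistics and the page directory in DRAM.

For $k=1$, one read suffices. For $k\ge2$, we have $r_k(q)\ge d_{\min}/2$. If $r_k(q)\le d_{\max}/\xi$, take a radius $r$ between $(1+\xi)r_k(q)$ and $(1+\xi)^2r_k(q)$, and the grid point $q'$ nearest to $q$. Then $\mathrm{Ball}(q',r)$ contains $\mathrm{Ball}(q,r_k(q))$ and belongs to $\mathcal B$. The procedure of A.3 returns vectors within $(c'+\xi)r$ of $q$.

If $r_k(q)>d_{\max}/\xi$, every vector lies within $(1+\xi)r_k(q)$, and we use any ball of $\mathcal B$ containing $X$. In both cases the pages are determined from DRAM, and a sufficiently small $\xi$ gives factor $c$. ∎

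## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

**The graph.** Finite biregular bipartite graphs exist with any two degrees at least 2 and arbitrarily large girth [12]. Take a connected one of girth greater than $2B$, with a side $U$ of degree $k$, a side $V$ of degree $R+1$, and edge set $E$. Orient the edges from $U$ to $V$, and fix $u_0\in U$.

For a vertex $b$, let $F_b\subset\mathbb Z^E$ be the set of integer flows with net inflow $\mathbf 1_b-\mathbf 1_{u_0}$. Each $F_b$ is a coset of the lattice $\Lambda$ of integer circulations. For every edge $uv$, join $f\in F_u$ to $f+\mathbf 1_{uv}\in F_v$. The resulting graph covers the original one, so it has the same degrees and girth greater than $2B$.

**The embedding.** For $v\in V$, let $s_v$ be the indicator of the edges at $v$. These vectors have disjoint supports and squared norm $R+1$. Let $\Pi$ be the orthogonal projection onto the complement of their span.

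The queries are $\Pi f$ for $f\in F_u$, $u\in U$. The data vectors are $\Pi g$ for $g\in F_v$, $v\in V$. The data vectors are distinct. Indeed, a difference of two such flows has inner product $0$ or $\pm1$ with each $s_v$. If it lies in the span of the $s_v$, its entries are $0$ or $\pm1/(R+1)$, so by integrality it is zero.

For $f\in F_u$ and $g\in F_v$, the flow $h:=g-f$ has $\langle h,s_v\rangle=1$ and is orthogonal to every other $s_{v'}$. Hence

$$\|\Pi h\|^2=\|h\|^2-\frac1{R+1}.$$

The entries of $h$ are integers with sum 1, so $\|h\|^2$ is odd. It equals 1 exactly when $f$ and $g$ are adjacent. The ratio of a non-adjacent to an adjacent squared distance is therefore at least

$$\frac{3-1/(R+1)}{1-1/(R+1)}=3+\frac2R>c^2 .$$

So the valid vectors for a query $q$ are precisely its $k$ graph neighbors, which we denote by $S_q$.

**A finite piece.** Identify $\Lambda$ with $\mathbb Z^\ell$, and fix a representative of each coset $F_b$. Let $Q$ consist of the queries with lattice coordinates in $\{1,\dots,M\}^\ell$, and let $X$ be the set of their neighbors. An edge shifts lattice coordinates by a bounded amount. As $M\to\infty$,

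$$N\le|V|\,(M+O(1))^\ell=(1+o(1))\frac{k|Q|}{R+1}.$$

**Counting.** A nonempty page $P$ and its neighboring queries induce a forest, since a cycle among them would have length at most $2B$. Counting edges gives $\sum_q(|P\cap S_q|-1)^+\le B-1$.

Query $q$ needs at least $k-\sum_P(|P\cap S_q|-1)^+$ reads. The average over $Q$ is therefore at least

$$k-\frac{\sigma N}{B}\cdot\frac{B-1}{|Q|}\ \ge\ k-\frac{\sigma k}{R+1}$$

once $M$ is large enough. ∎

### B.2 Proofs of Proposition 4 and Corollary 5

Represent $x\in[k]^L$ by $L$ concatenated unit vectors. Represent an axis-parallel line in the same way, with a zero block in its free coordinate. A line has squared distance 1 from its own $k$ points and at least 3 from all others. Its query must therefore fetch the whole line.

For $x$ on a line $\ell$, let $b(x,\ell):=\max_{P\ni x}|P\cap\ell|$. The line needs at least $\sum_{x\in\ell}1/b(x,\ell)$ reads, since the points of any one page contribute at most 1 to this sum.

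If $Y$ is uniform on a page $P$, the entropy chain rule gives

$$\frac1{|P|}\sum_{x\in P}\sum_{\ell\ni x}\log|P\cap\ell|=\sum_{j=1}^LH(Y_j\mid Y_{-j})\le H(Y)\le\log B .$$

Summing over pages, the mean of $\log b(x,\ell)$ over the $LN$ incidences is at most $(\sigma/L)\log B$. By Jensen's inequality, the mean of $1/b(x,\ell)$ is at least $B^{-\sigma/L}$. This proves Proposition 4.

For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically in Hilbert space [16]. The proof of Theorem 1 never uses finite dimension, so taking $R$ large gives every $c>3^{1/p}$. Conversely, the instance above has distance ratio $3^{1/p}$ in $\ell_p$. With $k=B^2$ and $L\ge2\sigma$, it needs $B^{3/2}$ reads, whereas $k/B+B=2B$. ∎

### B.3 Proof of Theorem 6

**The instance.** The queries are the tuples in $[L]^k$. The data vectors are such tuples with one coordinate erased. Encode a symbol by a unit vector and an erasure by zero.

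Then $N=kL^{k-1}$. A query has squared distance 1 from its $k$ erasures and at least 3 from every other vector. We say that it *contains* these $k$ vectors. Each vector is contained in $L$ of the $NL/k$ queries, and any two vectors are contained together in at most one query.

Choose the records independently and uniformly. Fix the randomness of the index so that its average success probability is at least $p$. For a particular assignment $Z$ of records, let $p_Z$ be the fraction of queries that succeed. Let $T_q$ be the set of pages read by a successful query $q$. Put $A:=\sigma B\ln N$. The hypothesis gives $A^{2k+1}=o(L)$, because $(2k+1)/(2k^2)<1/(k-1)$.

**Free vectors.** Given a set $\mathcal H$ of pages, consider the sets $T_q\setminus\mathcal H$ over the successful queries containing $x$. Call $x$ *free* if one of these sets is empty or at least $A^k$ of them are pairwise disjoint. A free vector stays free as $\mathcal H$ grows.

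If $x$ is not free, let $C_x$ be the union of a maximal pairwise disjoint subfamily. Then $|C_x|\le kA^k$, and $C_x$ meets every set in the family.

Start with $\mathcal H=\emptyset$ and perform $k$ rounds. In each round, compute the sets $C_x$, call a page *heavy* if it lies in more than $A^{k+1}$ of them, and add all heavy pages to $\mathcal H$. At the end,

$$|\mathcal H|\le k^2N/A=o(N/B).$$

Call a query *exceptional* if, in some round, it contains vectors $x\ne y$ such that $C_x\cap C_y$ includes a page that is not heavy. Each round produces at most $N\cdot kA^k\cdot A^{k+1}$ such pairs. So there are $o(NL)$ exceptional queries.

We claim that a successful, non-exceptional query contains at most $t$ vectors that are not free at the end. Suppose it contains more. In every round, each of their sets $C_x$ meets $T_q\setminus\mathcal H$, which has at most $t$ pages. Two of these sets therefore share a page of $T_q\setminus\mathcal H$, and that page must be heavy. Thus $T_q\setminus\mathcal H$ loses a page in each of $k>t$ rounds, which is impossible.

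Counting incidences shows that at least $(p_Z-o(1))(1-t/k)N$ vectors are free at the end.

**Sampling.** Sample each page independently with probability $1/A$. The expected sample size is $o(N/B)$. Call $x$ *recoverable* if some successful query containing it reads only sampled pages and pages of $\mathcal H$.

A free vector fails to be recoverable with probability at most $(1-A^{-t})^{A^k}\le e^{-A}$. By Markov's inequality, some sample has $o(N/B)$ pages and leaves only $o(N)$ free vectors unrecoverable. Fix such a sample.

**Encoding.** Encode $Z$ by writing:

1. the DRAM contents;
2. the number, addresses and contents of the pages in $\mathcal H$ and in the sample;
3. for each vector, a flag followed by a query that recovers it, if it is recoverable, and by its record otherwise.

The decoder simulates the named queries, which works even when their reads are adaptive. Addresses and query names take $O(\log N)=o(w)$ bits each. The code is prefix-free and has expected length at most

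$$mN+\big(1-p(1-t/k)+o(1)\big)Nw .$$

This must be at least the entropy $Nw$ of the records, which proves the bound.

For tightness at $p=1$, cache the records of all vectors whose erased coordinate is among the first $k-t$. This uses $m=(1-t/k)w$ and leaves $t$ reads for each query of the instance. ∎

### B.4 Proof of Theorem 7

Put $j:=\lceil512(s+1)\rceil$, $D:=\lceil2j\ln N\rceil$ and $\theta:=\sqrt{D\ln N}$. Since $\theta/D=\Theta(1/\sqrt s)$, a sufficiently small $a$ ensures $(c^2-1)D\le\theta/4$, $B\le N^{1/512}$ and $a/s\le1/j$.

**Valid vectors.** The standard binomial lower bound gives $\Pr[\langle x,q\rangle\ge\theta/2]\ge N^{-1/4-o(1)}$. So, with probability $1-o(1)$, all but an $o(1)$ fraction of the queries have at least $\sqrt N$ such vectors. For these queries, the identity $\|x-q\|^2=2(D-\langle x,q\rangle)$ shows that every valid vector has $\langle x,q\rangle\ge\theta/4$.

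**Sums of $j$ vectors.** A sum $S$ of $j$ random signs satisfies $\mathbb E\,e^{S^2/(4j)}\le\sqrt2$. The sum of $j$ given data vectors thus has squared norm above $8jD$ with probability at most $2^{D/2}e^{-2D}\le N^{-2j}$. With probability $1-o(1)$, this happens for no $j$-subset of $X$.

**Pages.** Fix a dataset with both properties, and any layout. By Hoeffding's inequality, a random query has inner product at least $\theta/4$ with all members of a given $j$-subset with probability at most

$$\exp\Big(-\frac{(j\theta/4)^2}{16jD}\Big)=N^{-j/256}.$$

At most $N^sB^j\le N^{s+j/512}$ such subsets lie within a page. So, except for a further $1/N$ fraction of the queries, every page holds fewer than $j$ valid vectors. These queries need at least $k/j\ge ak/s$ reads. ∎
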